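# Effective Resistance and the Limits of Clique-Wise Inference and Learning in CRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Several fast methods for conditional random fields (CRFs) replace the Shannon entropy by a smooth, strongly concave surrogate and optimize over the local polytope with clique-wise updates. Their linear rates contain a constant whose dependence on the graph is unspecified. We determine what such updates can achieve. On every graph of bounded degree, the worst-case influence on a marginal of the potentials beyond distance $R$ lies between $c/\mathcal R$ and $C/\sqrt{\mathcal R}$, where $\mathcal R$ is the effective resistance out to that distance. Local inference therefore has a size-independent rate if and only if the graph is recurrent. For a ferromagnetic Potts model at fixed temperature, the optimal error after $R$ rounds is $\Theta(1/\sqrt{\log R})$ in two dimensions. In three dimensions it does not tend to zero, and approximating one marginal to constant accuracy is P-hard under polylogarithmic-space reductions. The same dichotomy governs the penalty method. For learning on grids, accuracy $\epsilon$ per clique requires a radius of $\Theta(\epsilon^{-1/2})$, and the constant in the known linear rate can be exponentially small.

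## 1 Introduction

The expensive step in learning a graphical model is inference on the whole graph. Much work has therefore tried to replace it by a small number of passes in which each clique communicates only with its neighbors.

Hu and Obozinski (2018) carry out this program with their inexact dual augmented Lagrangian method (IDAL). They choose an entropy surrogate that is decomposable, strongly concave and smooth, namely the Gini entropy. They enforce the marginalization constraints with multipliers, and prove that a fixed number of clique updates per multiplier step gives linear convergence. The rate involves an error-bound constant that is only known to exist. This leaves open whether global inference has been avoided: can the number of passes be independent of the size of the graph?

There is reason to expect so. The Gini inference problem is a Euclidean projection, so its objective has condition number one, and all its constraints are local. We show that the answer nevertheless depends on the large-scale geometry of the graph.

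- For every smooth surrogate in the sense of Section 3.1, marginals can be approximated locally if and only if the simple random walk on the graph is recurrent (Theorem 1).
- For Potts models on $\mathbb Z^2$, accuracy $\epsilon$ at a pixel requires a window of radius $\exp(\Theta(\epsilon^{-2}))$. On $\mathbb Z^3$ no radius suffices, and a single marginal can encode the output of an arbitrary circuit (Theorems 2 and 3).
- A quadratic penalty with parameter $\rho$ in place of the multipliers causes a worst-case error of $\Theta(1/\sqrt{\log(1/\rho)})$ on $\mathbb Z^2$, and a constant error on $\mathbb Z^3$ (Theorem 4).
- Learning needs only averages of marginals, and its optimal rate on grids is $\Theta(R^{-2})$ (Theorem 5).

The reason is that a smooth entropy allows pairwise marginals to vanish exactly. The marginalization constraints then act as conservation laws, and probability mass moves like an incompressible fluid. The surrogate charges a quadratic energy for this motion. Distant potentials can thus affect a node precisely when a flow of finite energy joins it to infinity.

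Sections 3 and 4 define the problems and the algorithms. Section 5 treats inference and Section 6 treats learning. All proofs are in the supplementary material.

## 2 Related Work

Meshi et al. (2015b) soften the marginalization constraints to obtain clique-wise learning. Yen et al. (2016) and Hu and Obozinski (2018) restore them with multipliers, and the latter obtain their rate from the error bound of Hong and Luo (2017). Quadratic regularizers on the local polytope also appear in Meshi et al. (2015a) and Niculae and Martins (2020). Wainwright (2006) and London et al. (2015) use strong convexity to show that inference is stable, but such bounds do not improve with distance.

The closest results on locality are those of Shin et al. (2022) and Rebeschini and Tatikonda (2019). The former prove exponential decay of sensitivity when the active constraints are uniformly linearly independent. The latter express the sensitivity of equality-constrained network flows through Green's functions. We assume nothing about the active constraints, and we allow arbitrary changes to the distant part of the model. Dependence on the boundary in a quadratic problem was studied by Hajek (1996) for load balancing. Our upper bound adapts the cutoff argument behind Caccioppoli's inequality and the Mermin–Wagner theorem. The flows built from random paths are classical (Lyons and Peres, 2016).

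Průša and Werner (2015, 2017) show that the unregularized local polytope relaxation is as hard as linear programming, even for Potts models. We borrow their idea of simulating equations, including repeated halving, with marginals. In our setting the potentials are bounded, the temperature is fixed, and the signal must survive the entropy term. Our hardness proof starts from the space-bounded interactive proofs of Fortnow and Lund (1993) and Goldwasser et al. (2015), viewed as games (Condon, 1993). Kalai et al. (2016) also use proof systems to obtain polylogarithmic-space reductions to approximate linear programming.

## 3 Relaxed Formulations

### 3.1 Smooth entropy surrogates

A *model* consists of a finite graph $(\mathcal V,\mathcal E)$, a finite label set at each node, and a table of potentials $\theta_c$ for each clique $c\in\mathcal C=\mathcal V\cup\mathcal E$. Let $\mathcal I$ be the product of the probability simplices of the cliques. For $j\in e$, let $A_j\mu_e$ be the marginal of $\mu_e$ at $j$, and set $(A\mu)_{ej}=\mu_j-A_j\mu_e$. The local polytope is $\mathcal L=\{\mu\in\mathcal I:A\mu=0\}$. Unmarked norms are Euclidean.

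A *smooth surrogate* is an entropy $-\Omega$ with
$$\Omega(\mu)=\sum_c\sum_y\varphi(\mu_c(y)),\qquad 0<\sigma\le\varphi''\le L\ \text{ on }[0,1].$$
Up to a constant, the Gini entropy is the case $\varphi(t)=t^2$. We absorb the temperature into $\theta$ and write $Q(\mu)=\langle\theta,\mu\rangle-\Omega(\mu)$. The exact and penalized marginals are
$$\mu^\star=\arg\max_{\mu\in\mathcal L}Q(\mu),\qquad \mu^\rho=\arg\max_{\mu\in\mathcal I}\ Q(\mu)-\tfrac1{2\rho}\|A\mu\|^2 .$$
For $\rho=0$, we let $\mu^\rho$ mean $\mu^\star$.

By a *Potts model with coupling $J$* we mean a model on a finite induced subgraph of a lattice, with the Gini entropy, 21 labels, edge potentials $J\,\mathbf 1[y_i=y_j]$, and any unary potentials.

### 3.2 Learning and the dual augmented Lagrangian

Let the column $(c,y)$ of $\Psi$ be the feature vector of configuration $y$ on clique $c$, minus that of the observed configuration. With the Gini entropy and no loss augmentation, the objectives of Hu and Obozinski (2018) are, up to constants,
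$$P(w)=\max_{\mu\in\mathcal L}\big[\langle\Psi^\top w,\mu\rangle-\|\mu\|^2\big]+\tfrac\lambda2\|w\|^2,$$
$$D_\rho(\mu,\xi)=-\|\mu\|^2+\langle\xi,A\mu\rangle-\tfrac1{2\rho}\|A\mu\|^2-\tfrac1{2\lambda}\|\Psi\mu\|^2 .$$
IDAL is an inexact gradient method on $d(\xi)=\max_{\mu\in\mathcal I}D_\rho(\mu,\xi)$. Up to a logarithm, its guaranteed rate is proportional to the constant $\tau$ in
$$\|\nabla d(\xi)\|^2\ge2\tau\,\big(d(\xi)-\min d\big).\tag{1}$$

## 4 Local Algorithms

Fix an infinite connected graph $G$ of maximum degree $\Delta$, a node $o$, and a class of models on finite induced subgraphs containing $o$. The *$R$-window* at $o$ consists of the cliques that contain a node at distance less than $R$ from $o$ in $G$, together with their label sets and potentials.

**Definition 1.** The *influence* $\mathrm{Inf}(R)$ is the supremum of $\|\mu^\star_o-\tilde\mu^\star_o\|$ over pairs of models in the class with the same $R$-window at $o$.

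An inference algorithm is *$R$-local* if its output at $o$ depends only on this window. Any method that runs $T$ synchronous rounds of message passing is $O(T)$-local, whatever its messages. For the classes below, the best worst-case error of an $R$-local algorithm lies between $\mathrm{Inf}(R)/2$ and $\mathrm{Inf}(R)$. The lower bound is the triangle inequality. The upper bound is achieved by solving the problem on the ball of radius $R$.

Learning also involves global quantities, such as $\Psi\mu$. An *$R$-local learner* returns any function, possibly randomized, of the multiset of all $R$-windows in the training set. Here windows record the features and observed labels, and are taken up to translation.

This class contains, with $R=O(T)$, every translation-invariant method that interleaves $T$ synchronous local rounds with sums over all cliques. Indeed, by induction, each clique's state depends only on its window and on the earlier sums. Examples are IDAL with a batch proximal gradient inner solver, and its variants with Nesterov or limited-memory quasi-Newton multiplier steps.

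## 5 Locality Analysis

### 5.1 Conditions for locality

All our upper bounds follow from one inequality.

**Lemma 1 (Energy inequality).** *Let $g$ assign weights in $[0,1]$ to nodes, and put $g_{ij}=\min(g_i,g_j)$. Consider two models with the same cliques, labels and potentials wherever a clique meets the support of $g$. Assume degrees at most $\Delta$, at most $k$ labels per node, and edge potentials bounded by $B$. Let $K=B+\max|\varphi'|$. If $\mu$ is the solution $\mu^\star$ of the first model and $\mu'$ is the solution $\mu^\rho$ of the second, with $\rho\ge0$, then*
$$\sum_{c:\,g_c>0}g_c^2\,\|\mu_c-\mu'_c\|^2\le\frac{16k\Delta K^2}{\sigma^2}\Big(\sum_{ij\in\mathcal E}(g_i-g_j)^2+\frac{\sigma\rho}4\sum_ig_i^2\Big).$$

Let $\mathcal R(R)$ be the effective resistance in $G$ between $o$ and the nodes at distance at least $R$. The graph is recurrent exactly when $\mathcal R(R)\to\infty$.

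**Theorem 1 (Resistance law).** *Fix a smooth surrogate, $k\ge\Delta^2+1$ and $B\ge1+\max|\varphi'|$. For the class of models with at most $k$ labels per node and potentials bounded by $B$,*
$$\frac c{\mathcal R(R)}\le\mathrm{Inf}(R)\le\frac C{\sqrt{\mathcal R(R)}}\qquad\text{for all }R\ge1,$$
*where $c,C>0$ depend only on $\varphi,k,\Delta,B$. In particular, $\mathrm{Inf}(R)\to0$ if and only if $G$ is recurrent.*

### 5.2 Results for Potts models

On two- and three-dimensional grids, the upper bound is attained by a uniform ferromagnetic interaction. For $J>2$, define
$$\zeta(J)=\max_{0\le t\le1}\Big(t-\frac{34400\,t^2}{J-2}\Big).$$
This number is positive and tends to $1$ as $J\to\infty$. The lower bounds in Theorems 2–4 use unary tables from a finite list that depends only on $J$.

**Theorem 2.** *Fix $J>2$ and consider Potts models with coupling $J$. On $\mathbb Z^2$, $\mathrm{Inf}(R)=\Theta(1/\sqrt{\log R})$ for $R\ge2$. On $\mathbb Z^3$, $\mathrm{Inf}(R)\ge\zeta(J)$ for every $R$.*

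In the plane, a marginal can therefore be computed to any fixed accuracy from a subproblem of bounded size. In three dimensions, the obstruction extends to algorithms that are not local.

**Theorem 3.** *Fix $J>2$. Given a Boolean circuit of size $S$ and its input, one can construct in space $O(\log^2S)$ a Potts model with coupling $J$ on a box of $\mathbb Z^3$, a node $o$ and a label $y$ such that*
$$\mu^\star_o(y)=0\ \text{ if the output is }0,\qquad \mu^\star_o(y)\ge\zeta(J)\ \text{ if the output is }1.$$

For large fixed $J$, an approximation within $0.49$ thus evaluates the circuit. Such an approximation cannot be computed in polylogarithmic space, or by uniform circuits of polylogarithmic depth, unless all of P can be decided in polylogarithmic space.

### 5.3 Results for the penalty method

The next result measures what the multipliers contribute. Let $\mathrm{Bias}(\rho)$ be the supremum of $\|\mu^\rho_o-\mu^\star_o\|$ over Potts models with a fixed coupling $J>2$.

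**Theorem 4.** *On $\mathbb Z^2$, $\mathrm{Bias}(\rho)=\Theta(1/\sqrt{\log(1/\rho)})$ as $\rho\to0$. On $\mathbb Z^3$, $\mathrm{Bias}(\rho)\ge\zeta(J)/2$ for every $\rho>0$.*

## 6 Convergence Analysis

### 6.1 The optimal rate of local learning

Consider training sets of finite induced subgraphs of a lattice of fixed dimension. Assume at most $k$ labels, columns of $\Psi$ of norm at most $B$, and $\lambda\ge\lambda_0|\mathcal C|$. The condition number of $P$ is then bounded independently of the size.

**Theorem 5.** *There is an $R$-local learner with*
$$P(\hat w)-\min P\le C\,|\mathcal C|/R^2,$$
*where $C$ depends only on $k,B,\lambda_0$ and the dimension. Conversely, for $k=21$, $\lambda_0=5/21$ and absolute constants $B,c>0$, every $R$-local learner has expected error at least $c\,|\mathcal C|/R^2$ on some training set of chains with a single parameter.*

No local learner therefore has a size-independent linear rate. This is consistent with the theorem of Hu and Obozinski (2018), because $\tau$ depends on the instance. The dependence can be exponential.

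**Proposition 1.** *For each $j\ge1$ there is a one-parameter learning problem of the above kind on $\mathbb Z^2$, with $O(j)$ cliques, such that for every $\rho>0$ the following holds. If (1) is valid on the set $\{d\le\min d+4^{-j}\}$, then $\tau\le4^{1-j}$.*

### 6.2 Discussion

Theorems 1–4 concern the worst case at a given node. Most nodes behave better: on any grid the root mean square error of window estimates is $O(1/R)$ (Appendix F.1), and Lemma 1 with $g\equiv1$ bounds that of the penalty method by $O(\sqrt\rho)$. Our results are thus compatible with good average accuracy in experiments.

Three limitations remain. The two bounds in Theorem 1 differ by a square on general graphs. The reduction in Theorem 3 has quasi-polynomial size. Finally, we do not claim that IDAL with sequential random updates is a local learner, although Proposition 1 does limit its known guarantee.

## 7 Conclusion

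With a smooth entropy surrogate, recurrence of the graph decides whether clique-wise updates can replace global inference at every node. They can in two dimensions, at an optimal rate of $1/\sqrt{\log R}$, and they cannot in three. Local learning is possible on all grids, but its optimal rate is polynomial. Natural next questions are the smallest number of labels for which the dichotomy holds, and the rates for random potentials.

---

# Supplementary Material

## A Proof of Lemma 1

We use a standard repair step. If the two marginals of a joint table differ from target distributions by vectors $u$ and $u'$, then some table with the target marginals lies within $\ell_1$ distance $\|u\|_1+\|u'\|_1$ of it. To construct it, resample each coordinate in turn through a maximal coupling of its current and target marginals.

Write $f=g^2$, $\delta=\mu'-\mu$ and $q_{ej}=(A\mu')_{ej}$. Terms with a zero weight are omitted. Set
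$$S=\sum_cf_c\|\delta_c\|^2,\qquad T=\sum_{e}\sum_{j\in e}(f_j-f_e)\|\delta_j\|_1 .$$
The perturbation $f\delta=(f_c\delta_c)_c$ satisfies
$$(A(f\delta))_{ej}=(f_j-f_e)\delta_j+f_eq_{ej}.\tag{2}$$

**The residuals are small.** On every edge meeting the support of $g$,
$$\max q_{ej}-\min q_{ej}\le2K\rho.\tag{3}$$
This is trivial if $q_{ej}=0$. Otherwise $\rho>0$, and we let $a$ and $b$ be labels attaining the minimum and the maximum. The entries of $q_{ej}$ sum to zero, so $q_{ej}(a)<0$. Hence $\mu'_e$ has a positive entry with label $a$ at $j$. Move mass from this entry by changing $a$ to $b$. The penalty decreases at rate $(q_{ej}(b)-q_{ej}(a))/\rho$, while $Q$ decreases at rate at most $2K$. Optimality gives (3), and therefore $\|q_{ej}\|_1\le2kK\rho$.

**Optimality of $\mu$.** The point $\mu+f\delta$ belongs to $\mathcal I$. Repair its edge tables using (2), which gives a point of $\mathcal L$. First-order optimality against this point yields
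$$0\le\langle\nabla\Omega(\mu)-\theta,f\delta\rangle+KT+2k\Delta K^2\rho\sum_ig_i^2.\tag{4}$$

**Optimality of $\mu'$.** We claim that
$$0\le-\langle\nabla\Omega(\mu')-\theta,f\delta\rangle+KT.\tag{5}$$
For $\rho=0$, exchange the two models in the previous step. For $\rho>0$, test optimality against $\mu'-f\delta\in\mathcal I$. By (2), the penalty contributes
$$-\frac1\rho\sum_{e}\sum_{j\in e}\Big[(f_j-f_e)\langle q_{ej},\delta_j\rangle+f_e\|q_{ej}\|^2\Big].$$
The entries of $\delta_j$ sum to zero, so (3) gives $|\langle q_{ej},\delta_j\rangle|\le K\rho\|\delta_j\|_1$. The contribution is thus at most $KT$.

**Conclusion.** Adding (4) and (5) and using $\varphi''\ge\sigma$, we obtain
$$\sigma S\le2KT+2k\Delta K^2\rho\sum_ig_i^2 .$$
Let $\mathcal D=\sum_{ij}(g_i-g_j)^2$. An edge with $g_i\le g_j$ contributes at most $2\sqrt k\,(g_j-g_i)\,g_j\|\delta_j\|$ to $T$. By Cauchy–Schwarz, $T\le2\sqrt{k\Delta\mathcal DS}$. Hence $2KT\le\sigma S/2+8k\Delta K^2\mathcal D/\sigma$, and the lemma follows. ∎

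## B Proof of Theorem 1

We use the Dirichlet and Thomson principles (Lyons and Peres, 2016, Chapter 2). First, $1/\mathcal R(R)$ is the minimum of $\sum_{ij}(g_i-g_j)^2$ over $[0,1]$-valued $g$ with $g_o=1$ and $g=0$ at distance at least $R$. Second, the unit current $I$ from $o$ to the sphere of radius $R$ is acyclic, and $\sum_eI_e^2=\mathcal R(R)$.

The upper bound is Lemma 1 with the minimizing $g$ and $\rho=0$.

For the lower bound, take the ball of radius $R$ and orient each edge that carries current in the direction of the current. Every node has an *idle* label. Its other labels specify which edges it uses:

- one outgoing edge, at $o$;
- one incoming edge, at a node of the sphere;
- one incoming and one outgoing edge, elsewhere.

Let $\mu^\circ$ be the point mass on the idle labeling, and set $\theta=\nabla\Omega(\mu^\circ)+\tilde\theta$. Here $\tilde\theta_e=-1$ if exactly one endpoint uses $e$. Non-idle labels on the sphere have $\tilde\theta_i=r$, with $r\in\{0,1\}$. All other entries of $\tilde\theta$ are zero. The two models have the same $R$-window, and
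$$\langle\tilde\theta,\mu\rangle-\tfrac L2\|\mu-\mu^\circ\|^2\le Q(\mu)-Q(\mu^\circ)\le\langle\tilde\theta,\mu\rangle.\tag{6}$$
For $r=0$, this gives $\mu^\star=\mu^\circ$.

Now let $r=1$, and let $z(\mu)$ be the non-idle mass at $o$. For $\mu\in\mathcal L$, the non-idle mass on the sphere minus $z(\mu)$ equals
$$\sum_e\big[\Pr(\text{the head uses }e)-\Pr(\text{the tail uses }e)\big].$$
This is at most the total probability of disagreement on the edges. Hence $\langle\tilde\theta,\mu\rangle\le z(\mu)$.

Let $\ell_i\le1$ be the current through node $i$, and let $t\in[0,1]$. Give the label $(e,e')$ probability $tI_eI_{e'}/\ell_i$, give a one-edge label $e$ probability $tI_e$, and put the remaining mass on the idle label. Both endpoints of $e$ use it with probability $tI_e$, so they can be coupled without disagreement. This defines $\nu\in\mathcal L$ with $\langle\tilde\theta,\nu\rangle=t$.

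A table with mass $p$ outside one configuration is at squared distance at most $2p^2$ from the point mass on that configuration. Since $\sum_i\ell_i^2\le2\Delta\mathcal R(R)$,
$$\|\nu-\mu^\circ\|^2\le2t^2\Big(\sum_i\ell_i^2+\sum_{ij}(\ell_i+\ell_j)^2\Big)\le12\Delta^2t^2\,\mathcal R(R).$$
By (6),
$$z(\mu^\star)\ge Q(\mu^\star)-Q(\mu^\circ)\ge t-6L\Delta^2t^2\,\mathcal R(R).$$
Take $t=\min\{1,1/(12L\Delta^2\mathcal R(R))\}$. Since $\mathcal R(R)\ge1/\Delta$, we get $z(\mu^\star)\ge c/\mathcal R(R)$. ∎

## C Simulating Networks with Potts Models

### C.1 Networks

A *network* is a box of $\mathbb Z^2$ or $\mathbb Z^3$ with oriented edges and at most nine *moves* at each vertex. A move $m$ at $v$ has a reward $r_m\in[-1,1]$, which is zero unless stated otherwise. It *uses* a set $\mathrm{in}(m)$ of edges entering $v$ and a set $\mathrm{out}(m)$ of edges leaving $v$. We call a move a *source* if it uses only one outgoing edge, a *sink* if it uses only one incoming edge, and a *relay* if it uses one of each.

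A *flow* gives weights $x_m\ge0$ to the moves, subject to two conditions. Each edge is used with the same total weight at its two ends, and each load $\ell_v=\sum_{m\text{ at }v}x_m$ is at most $1$. The *gain* of the flow is $\sum_mr_mx_m$, and its *energy* is $\sum_v\ell_v^2$.

A *pressure* assigns $p_e\in[0,1]$ to each edge. The *excess* of a move is then
$$\mathrm{ex}_m=r_m+\sum_{e\in\mathrm{out}(m)}p_e-\sum_{e\in\mathrm{in}(m)}p_e .$$

**Lemma C.1.** *Let $J=2+2\beta$ with $\beta>0$. To each network one can associate a Potts model on the box dilated by 3, a labeling $y^\circ$ with point mass $\mu^\circ$, and a label for each move. For a move $m$ at $v$ put $x_m(\mu)=\mu_{3v}(m)$, and let $\Lambda(\mu)=\langle\theta-2\mu^\circ,\mu-\mu^\circ\rangle$. Then:*

*(a) For every pressure and every $\mu\in\mathcal L$, $\ \Lambda(\mu)\le\beta\sum_m\mathrm{ex}_m\,x_m(\mu)$.*

*(b) For every flow with gain $\eta$ and energy $E$, some $\nu\in\mathcal L$ has $\Lambda(\nu)=\beta\eta$ and $\|\nu-\mu^\circ\|^2\le86E$.*

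*The reward $r_m$ enters the model only as an additive term $\beta r_m$ in $\theta_{3v}(m)$. Apart from these terms, the unary tables come from a finite list depending only on $J$.*

*Proof.* Call the nodes $3v$ *hubs*, their neighbors *ports*, and all other nodes *background*. Each network edge becomes a path hub–port–port–hub. Two ports are adjacent only if they lie on the same such path.

The 21 labels are two *blank* labels, one *link* label, and nine move labels for each parity of $v$. Parity always refers to the sum of the coordinates. Let $y_i^\circ$ be the link label on ports, and the blank label indexed by the parity of $i$ elsewhere.

The label $y_i^\circ$ is *allowed* at $i$. In addition, a move at $v$ is allowed at the hub $3v$, and at those of its ports that lie on edges used by the move. Thus two adjacent ports share only the link label. A hub and its port share only the moves using that edge. Other adjacent pairs share no allowed label.

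Let $c_i(y)=\mathbf 1[y\ne y_i^\circ]$, and let $b_i(y)$ indicate that $y$ is not allowed at $i$. On a given edge $ij$, let $s(y)$ indicate that $y$ is allowed at both ends, and put
$$a_{ij}(y)=\begin{cases}\beta s(y)+1&\text{if }i\text{ and }j\text{ are ports},\\ \beta s(y)+2c_i(y)&\text{otherwise.}\end{cases}$$
Abbreviate $s=s(y)$, $s'=s(y')$, $c=c_i(y)$ and $c'=c_j(y')$. We claim that
$$J\mathbf 1[y=y']+2\max(c,c')\le a_{ij}(y)+a_{ji}(y')-\beta|s-s'|+(J+2)\big(b_i(y)+b_j(y')\big).\tag{7}$$
Note that $s+s'-|s-s'|=2\min(s,s')$. There are three cases.

- If a label is not allowed, the right side is at least $J+2$, so (7) holds.
- For allowed labels on two ports, both sides equal $2+2\beta\min(s,s')$.
- For allowed labels on any other edge, $y=y'$ implies $c=c'=s=s'=1$. The left side is therefore $J\mathbf 1[y=y']+2c+2c'-2cc'\le2c+2c'+2\beta\min(s,s')$. Equality holds if $y=y'$ or $cc'=0$.

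Let $r_i(y)=r_m$ when $i$ is a hub and $y$ is one of its moves $m$, and let $r_i(y)=0$ otherwise. Define
$$\theta_i(y)=\beta r_i(y)-2c_i(y)-\sum_{j\sim i}a_{ij}(y)-\big(6(J+2)+\beta\big)b_i(y).$$
We have
$$\Lambda(\mu)=\langle\theta,\mu-\mu^\circ\rangle+2\sum_{c\in\mathcal C}\big(1-\mu_c(y_c^\circ)\big).\tag{8}$$
At $y^\circ$, inequality (7) is an equality with $s=s'$, so $\langle\theta,\mu^\circ\rangle=0$. Taking expectations in (7) and summing over edges now gives, for $\mu\in\mathcal L$,
$$\Lambda(\mu)\le\beta\Big(\sum_mr_mx_m(\mu)-\sum_{ij}\mathbb E|s-s'|-\sum_i\mathbb E\,b_i\Big).\tag{9}$$

For a network edge $e$, let $X_e^{\rm out}$ and $X_e^{\rm in}$ be the sums of $x_m(\mu)$ over the moves that use $e$ at its tail and at its head. At a port $i$, the probability of an allowed move is $1-\Pr(\text{link})-\mathbb E\,b_i$. Following the path of $e$, we see that $|X_e^{\rm out}-X_e^{\rm in}|$ is at most the sum of $\mathbb E|s-s'|$ over its three edges and $\mathbb E\,b_i$ over its two ports. Distinct paths share no edge or port, and $p_e\in[0,1]$. So (9) gives
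$$\Lambda(\mu)\le\beta\Big(\sum_mr_mx_m(\mu)+\sum_ep_e(X_e^{\rm out}-X_e^{\rm in})\Big),$$
which is (a).

For (b), let each hub take the move $m$ with probability $x_m$, and its blank label otherwise. A port copies the move of its hub when that move uses its edge, and takes the link label otherwise. Adjacent ports have the same probability of the link label, so we couple them to take it together. Background nodes keep their label in $y^\circ$. This defines $\nu\in\mathcal L$.

On the support of $\nu$, all labels are allowed, $s=s'$, and (7) is an equality. Hence $\Lambda(\nu)=\beta\eta$. Every modified clique contains a hub $3v$ or one of its ports, and departs from $y^\circ$ with probability at most $\ell_v$. There are at most $7+36=43$ such cliques for each $v$. Each contributes at most $2\ell_v^2$ to $\|\nu-\mu^\circ\|^2$. ∎

### C.2 Consequences

For the Gini entropy, $Q(\mu)-Q(\mu^\circ)=\Lambda(\mu)-\|\mu-\mu^\circ\|^2$. Part (a) therefore shows that
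$$\mu^\star=\mu^\circ\quad\text{if some pressure makes every excess nonpositive.}\tag{10}$$
Applying (b) to $t$ times a flow of gain $\eta$ and energy $E$ gives
$$\Lambda(\mu^\star)\ge\max_{0\le t\le1}\big(\beta\eta t-86Et^2\big).\tag{11}$$
Suppose also that $\eta>0$, and that some pressure has excess $\eta$ at one move $m_0$ and nonpositive excess elsewhere. Then
$$x_{m_0}(\mu^\star)\ge\max_{0\le t\le1}\Big(t-\frac{86Et^2}{\beta\eta}\Big)\ge\frac12\min\Big\{1,\frac{\beta\eta}{172E}\Big\}.\tag{12}$$

## D Proofs of Theorems 2 and 3

### D.1 Two dimensions

There are $8h+4$ edges between the spheres of radii $h$ and $h+1$, and a unit flow crosses each of these cuts. By Cauchy–Schwarz, $\mathcal R(R)\ge\sum_{h<R}1/(8h+4)\ge\frac18\log R$. Lemma 1 gives the upper bound.

For the lower bound, we reduce the flow before spreading it over the plane.

**The halving chain.** Place a source $m_0$ at $(0,0)$, pointing right. For $1\le i\le j$, block $i$ is the square $\{2i-1,2i\}\times\{0,1\}$. It is entered from the left at one corner, and exited to the right at the opposite corner. Its four edges are oriented from entry to exit.

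The entry corner has two relays, one for each route around the square, and each side corner relays onward. The exit corner has a single move, which uses both incoming block edges and the outgoing edge. The two routes must then carry equal weights, so the block halves the flow. Let $v_0$ be the vertex that follows block $j$.

**The quadrant.** Orient all other edges in the increasing direction. In $v_0+\mathbb N^2$, give every possible relay to the vertices at distance less than $R$ from $v_0$. At distance $R$, place a sink with reward $r\in\{0,1\}$ on each incoming edge. Let $o$ be the hub of the source. The two Potts models have the same $R$-window at $o$.

For $r=0$, the zero pressure and (10) give $x_{m_0}(\mu^\star)=0$.

For $r=1$, put pressure $2^{i-1-j}$ on the four edges of block $i$ and on the edge entering it, and pressure $1$ on all other edges. The source has excess $2^{-j}$, and all other moves have excess zero.

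Send one unit of flow from the source. Spread the remaining weight $2^{-j}$ from $v_0$ according to Pólya's urn: from $v_0+(a,b)$, step right with probability $(a+1)/(a+b+2)$, and up otherwise. By induction, the position after $h$ steps is uniform on $h+1$ vertices. This flow has gain $2^{-j}$ and energy
$$E\le1+\sum_{i\ge1}7\cdot4^{-i}+4^{-j}\sum_{h=0}^R\frac1{h+1}.$$
Choose the least $j$ for which the last term is at most $1$. Then $E\le5$ and $2^{-j}\ge c/\sqrt{\log R}$. Inequality (12) gives the lower bound. ∎

### D.2 Three dimensions

A *game* has states $1,\dots,n$ and starts at state $1$. Each state $i$ has a value $V_i$ and is of one of three kinds.

- A *terminal* state has a payoff $V_i\in\{0,1\}$.
- A *choice* state has a nonempty set of successors larger than $i$, and $V_i$ is the maximum of their values.
- A *coin* state has successors $i+1$ and $i+2$, and $V_i=(V_{i+1}+V_{i+2})/2$. These two successors are choice states with no other predecessor.

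**Lemma D.1.** *Given a game, let $W=n+2$, let $M\ge2W$ be an integer, and let $H=MW$. There is a network on $\{0,\dots,H-1\}^2\times\{-1,\dots,H+1\}$, with a source $m_0$ at $(0,0,-1)$, whose Potts model satisfies*
$$x_{m_0}(\mu^\star)=0\ \text{ if }V_1\le\tfrac12,\qquad x_{m_0}(\mu^\star)\ge\zeta(J)\ \text{ if }V_1=1.$$
*The payoffs enter only as rewards in the top layer.*

*Proof.* **The network.** Orient all edges that do not lie within the top layer in the increasing direction. The source points up and has reward $-\frac12$. Every vertex in layers $0,\dots,H$ has all its relays, of which there are at most nine.

Partition the top layer into $M^2$ squares of side $W$. Each square holds a copy of the game. Number its rows $0,\dots,n+1$ and its columns $1,\dots,n+2$, so that $(0,1)$ is the corner with the largest lattice coordinates. Orient rows and columns by increasing index. The moves are as follows.

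1. Vertex $(0,1)$ relays the edge from below into column $1$.
2. Vertex $(i,i)$ relays column $i$ into row $i$. If $i$ is terminal, it has instead a sink on the column, with reward $V_i$.
3. For $1\le i<j\le n$, vertex $(i,j)$ has a relay along its row and a relay along its column. If $j$ is a successor of $i$, it also relays the row into the column.
4. For a coin state $i$, the two relays at $(i+1,i+2)$ are replaced by one move that uses all four of their edges.

**The pressure.** Put pressure $V_1$ on all edges not within the top layer. In each square, put $V_i$ on row $i$ and on column $i$, with one exception. For a coin state $i$, use $V_i$ on column $i+1$, on column $i+2$ before it reaches $(i+1,i+2)$, and on the row edge entering $(i+1,i+2)$. Unused edges get any pressure.

The move of item 4 has excess $V_{i+1}+V_{i+2}-2V_i=0$. A turn from a choice state $i$ to a successor $j$ has excess $V_j-V_i\le0$. The source has excess $V_1-\frac12$, and all other moves have excess zero. If $V_1\le\frac12$, the claim follows from (10).

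**The flow.** Suppose that $V_1=1$. We build a random self-avoiding path from the source. Draw $u$ uniformly in $\{0,\dots,H-1\}^2$.

In the first phase, the path visits $(\lfloor u_1h/H\rfloor,\lfloor u_2h/H\rfloor,h)$ for $h=0,\dots,H$. Consecutive points are joined by one step up, followed by at most two horizontal steps.

In the second phase, it moves monotonically within layer $H$ to the point below the corner $(0,1)$ of its square, and steps up. It then follows an optimal play of the game. A transition $i\to j$ follows row $i$ to $(i,j)$, and then column $j$ to $(j,j)$.

Give each move the probability that the path uses it. For a coin state $i$, the path crosses $(i+1,i+2)$ along the row and along the column with equal probabilities. We give this common value to the move of item 4. The result is a flow with gain $\frac12$, in which $\ell_v$ is at most the probability of visiting $v$.

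In layer $h\ge1$, the first phase visits at most three vertices. Visiting a given vertex restricts each coordinate of $u$ to at most $2H/h+1\le3H/h$ values, so it has probability at most $9/h^2$. The squared visit probabilities of this phase thus sum to at most $2+\sum_h27/h^2<47$.

The second phase visits at most $4W$ vertices, and any given vertex with probability at most $M^{-2}$. Its squared visit probabilities sum to at most $4W/M^2\le1$. Therefore $E\le2(47+1)<100$. Inequality (12), with $\eta=\frac12$ and $\beta=(J-2)/2$, gives the bound $\zeta(J)$. ∎

To finish the proof of Theorem 2, take the game with a single terminal state and $M=\max(R,6)$. The payoffs $0$ and $1$ give two models with the same $R$-window at the hub of the source. Their marginals there differ by at least $\zeta(J)$. ∎

### D.3 From circuits to games

The next lemma is the argument of Fortnow and Lund (1993) and Goldwasser et al. (2015). We include it because the verifier's whole state, including the current message, must fit in the stated space.

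**Lemma D.2.** *From a circuit of size $S$ and its input, one can construct in space $O(\log^2S)$ a game with $V_1=1$ if the output is $1$, and $V_1\le\frac12$ otherwise.*

*Proof.* We may assume that the gates are constants or NAND gates, indexed by $\{0,1\}^m$ with $S=2^m$. Let $N(a,b,c)$ indicate that gate $a$ is the NAND of the ordered pair $(b,c)$. Let $U(a)=0$ if $a$ is the constant $0$, and $U(a)=1$ otherwise. Define $v_0=0$ and
$$v_t(a)=U(a)-\sum_{b,c\in\{0,1\}^m}N(a,b,c)\,v_{t-1}(b)\,v_{t-1}(c).$$
Then $v_S$ lists the values of the gates.

Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge10mS$, and replace $U,N,v_t$ by their multilinear extensions. Both sides of the identity are multilinear in $a$, so it holds on all of $\mathbb F^m$.

A verifier holds a claim $v_t(a)=u$. Initially $t=S$, $a$ is the output gate, and $u=1$. It reduces the claim to one about $v_{t-1}$ in two steps.

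1. It eliminates the $2m$ summation variables one at a time. For each, the prover sends a polynomial of degree at most two, claimed to be the partial sum as a function of that variable. The verifier checks the sum of its values at $0$ and $1$ against the current claim. It then fixes the variable to a uniform element of $\mathbb F$, and takes the polynomial's value there as the new claim. This leaves a claim $N(a,b,c)v_{t-1}(b)v_{t-1}(c)=u'$.
2. The prover sends a polynomial $h$ of degree at most $m$, claimed to be $s\mapsto v_{t-1}(b+s(c-b))$. The verifier checks that $N(a,b,c)h(0)h(1)=u'$. It draws $s$ uniformly and keeps only the claim $v_{t-1}(b+s(c-b))=h(s)$.

The verifier rejects when a check fails. At $t=0$, it accepts if the claimed value is zero.

An honest prover always defends a true claim. A false claim forces the prover to send a wrong polynomial, and it can become true only if the random point is a root of the difference. The total probability of this event is at most $5mS/|\mathbb F|\le\frac12$.

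The verifier stores $O(m)$ field elements and counters, and evaluates $U$ and $N$ by summing over the gates. It thus uses $O(\log^2S)$ bits and polynomial time. Take its configurations, ordered by a step counter, as the states of the game. Prover bits and deterministic steps are choice states. Random bits are coin states, each followed by two inserted states with a single successor. Acceptance has payoff $1$, and rejecting or invalid configurations have payoff $0$. This game can be listed in space $O(\log^2S)$, and its value is the largest acceptance probability. ∎

The constructions of Lemmas D.1 (with $M=2W$) and C.1 use space logarithmic in the size of the game. Composing them with Lemma D.2 proves Theorem 3. ∎

## E Proof of Theorem 4

For the upper bound on $\mathbb Z^2$, apply Lemma 1 to two copies of one model. Let $g$ be the Dirichlet minimizer for $R=\lceil\rho^{-1/4}\rceil$. Its support has $O(R^2)$ nodes, so
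$$\|\mu_o^\rho-\mu_o^\star\|^2\le C\big(1/\log R+\rho R^2\big)\le C'/\log(1/\rho).$$

For the lower bounds, take the pairs of models from the proof of Theorem 2. Each pair lives on one box with $R^{O(1)}$ cliques, and differs only in unary potentials at distance at least $R$ from $o$.

The penalized objective is $2$-strongly concave and $L_\rho$-smooth, where $L_\rho=2+\|A\|^2/\rho$ and $\|A\|$ is bounded by an absolute constant. Projected gradient ascent on $\mathcal I$ with step $1/L_\rho$ contracts by the factor $1-2/L_\rho$. Each step updates a clique from its incident cliques only. Started from the uniform tables, the two runs therefore agree at $o$ after $R$ steps. Hence the two penalized marginals at $o$ differ by at most
$$2\sqrt{2|\mathcal C|}\,(1-2/L_\rho)^R.\tag{13}$$
The two exact marginals differ by at most $2\,\mathrm{Bias}(\rho)$ plus (13).

On $\mathbb Z^2$, take $R=\lceil\rho^{-2}\rceil$. Then (13) is at most $\rho^{-O(1)}e^{-c/\rho}$, while the exact marginals differ by at least $c'/\sqrt{\log(1/\rho)}$. On $\mathbb Z^3$, fix $\rho$ and let $R\to\infty$. Then (13) tends to zero, while the exact marginals differ by at least $\zeta(J)$. ∎

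## F Proofs of Theorem 5 and Proposition 1

### F.1 The upper bound

Let $\mu(w)$ be the maximizer in the definition of $P(w)$, so that $\nabla P(w)=\Psi\mu(w)+\lambda w$. The minimizer $w^\star$ lies in the ball $\|w\|\le B/\lambda_0$. On this ball, all potentials are bounded by $B^2/\lambda_0$.

Let $s$ be the dimension and $m=\lfloor(R-1)/(3s)\rfloor$. If $m=0$, the output $\hat w=0$ suffices. Otherwise, fix $w$ in the ball and a training graph. For $a\in\mathbb Z^s$, let $\mu^a$ solve the inference problem restricted to the box $\|i-a\|_\infty\le2m$, and put
$$g_i^a=\min\{1,\max\{0,\,2-\|i-a\|_\infty/m\}\}.$$
For a clique $c$ whose lexicographically first node is $i$, let $\hat\mu_c(w)$ be the average of $\mu_c^a$ over the $(2m-1)^s$ centers with $\|a-i\|_\infty<m$. This depends only on the $R$-window at $i$, and $g_c^a=1$ for all these centers.

Across a given edge, $g^a$ changes by at most $1/m$, and it changes for at most $(4m+2)^s$ centers. Jensen's inequality and Lemma 1, summed over the training graphs, give
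$$\sum_c\|\hat\mu_c(w)-\mu_c(w)\|^2\le\frac C{(2m-1)^s}\sum_a\sum_{ij}(g_i^a-g_j^a)^2\le\frac{C'|\mathcal C|}{R^2}.$$
By Cauchy–Schwarz, $\Psi\hat\mu(w)+\lambda w$ is within $C''|\mathcal C|/R$ of $\nabla P(w)$ throughout the ball. This estimate is continuous in $w$, and it is determined by the multiset of windows.

Let $\hat w$ minimize its norm on the ball. Comparison with $w^\star$ gives $\|\nabla P(\hat w)\|\le2C''|\mathcal C|/R$. The bound follows from $P(\hat w)-\min P\le\|\nabla P(\hat w)\|^2/(2\lambda)$. ∎

### F.2 From networks to training sets

Take $\beta=1$ and the Potts models of one or more networks, with $N$ cliques in total. Use $y^\circ$ as the observed labeling and $\theta$ as a scalar feature. Add $N$ isolated nodes with 21 labels, whose feature is the indicator of the observed label. Set $\lambda=10N/21=5|\mathcal C|/21$.

At an isolated node, the mass $t$ on the wrong labels maximizes $-wt-(1-t)^2-t^2/20$. For $w=1$, this gives $t=10/21$. The isolated nodes therefore cancel the derivative of the regularizer at $w=1$, and
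$$P'(1)=\langle\theta,\mu^\star-\mu^\circ\rangle,\tag{14}$$
where $\mu^\star$ solves the Potts models. Moreover, $P'$ is $O(N)$-Lipschitz, since $\|\Psi\|^2=O(N)$.

### F.3 The lower bound

A *pipe* is a path of $R+1$ network vertices, made of a source, relays and a sink. Its *type* is the pair formed by the rewards of the source and of the sink. Consider two training sets:

- the first has pipes of types $(0,0)$ and $(-1,1)$;
- the second has pipes of types $(0,1)$ and $(-1,0)$.

The two end hubs of a pipe are at distance $3R$, so no window contains both. The two sets thus have the same multiset of $R$-windows. In both, $N=\Theta(R)$.

For every type except $(0,1)$, a constant pressure makes all excesses nonpositive. By (10) and (14), the first set has $w^\star=1$.

For type $(0,1)$, put pressure $i/(R+1)$ on the $i$-th edge. Every move then has excess $1/(R+1)$. The unit flow has gain $1$ and energy $R+1$. With $X=\sum_mx_m(\mu^\star)$, Lemma C.1(a) and (11) give
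$$\frac1{344(R+1)}\le\Lambda(\mu^\star)\le\frac X{R+1}.$$
By (8) and (14), the second set has $P'(1)\le\Lambda(\mu^\star)-2X\le-X\le-1/344$. Its minimizer is therefore at least $1+c/N$.

By strong convexity, the errors of any $w$ on the two sets sum to at least $\lambda c^2/(4N^2)\ge c'|\mathcal C|/R^2$. A local learner has the same output distribution on both sets, which proves Theorem 5. ∎

### F.4 Proof of Proposition 1

Take the halving chain with $j$ blocks, ending in one sink of reward $r$ at $v_0$. It fits in the box $\{0,\dots,2j+1\}\times\{0,1\}$. With $\beta=1$, write $\Lambda_r=\Lambda_0+r\,x_{\rm sink}$ for the function $\Lambda$, viewed as an affine function on $\mathcal I$.

Apply Appendix F.2 to the model with $r=0$, so that $w^\star=1$. Let $\bar\mu$ equal $\mu^\circ$ on the grid and the optimal tables on the isolated nodes. These tables are interior points of their simplices, so their first-order terms vanish. Expanding the quadratic $D_\rho$ at $\bar\mu$ gives, for $\mu\in\mathcal I$,
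$$D_\rho(\mu,\xi)-D_\rho(\bar\mu,\xi)=h_\xi(\mu)-\|\mu-\bar\mu\|^2-\tfrac1{2\rho}\|A(\mu-\bar\mu)\|^2-\tfrac1{2\lambda}\|\Psi(\mu-\bar\mu)\|^2,\tag{15}$$
where $h_\xi(\mu)=\Lambda_0(\mu)+\langle\xi,A\mu\rangle$.

Since $\Lambda_0\le0$ on $\mathcal L$, linear programming duality provides a $\xi$ with $h_\xi\le0$ on $\mathcal I$. The value $D_\rho(\bar\mu,\xi)$ does not depend on $\xi$. It thus equals $\min d$, and the minimizers of $d$ are exactly the $\xi$ with $h_\xi\le0$ on $\mathcal I$.

**A nearly optimal multiplier.** The pressure of Appendix D.1 gives $\Lambda_1\le2^{-j}x_{m_0}$ on $\mathcal L$. By duality again, some $\xi_0$ satisfies
$$h_{\xi_0}+x_{\rm sink}\le2^{-j}x_{m_0}\quad\text{on }\mathcal I.\tag{16}$$
By (15),
$$d(\xi_0)-\min d\le\max_z\,(2^{-j}z-z^2)=4^{-j}/4 .$$

**Its distance to the minimizers.** Let $\mu'\in\mathcal I$ be obtained from $\bar\mu$ by switching only the node table of the sink's hub to the sink label. Then $\|A\mu'\|^2\le8$, and (16) gives $h_{\xi_0}(\mu')\le-1$.

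We claim that $h_\xi(\mu')=0$ for every minimizer $\xi$. Suppose instead that $h_\xi(\mu')\le-r$ for some $r\in(0,1]$. The function $h_\xi$ is affine and nonpositive on a product of simplices, and it vanishes at $\mu^\circ$. It follows that $h_\xi\le-r\,x_{\rm sink}$ on $\mathcal I$, so $\Lambda_r\le0$ on $\mathcal L$. This contradicts Lemma C.1(b), because the chain carries a flow of gain $r2^{-j}>0$.

Consequently $\langle\xi-\xi_0,A\mu'\rangle\ge1$, and $\|\xi-\xi_0\|^2\ge1/8$ for every minimizer $\xi$.

**Conclusion.** We use the standard passage from (1) to quadratic growth (Karimi et al., 2016). The gradient flow of $d$ from $\xi_0$ stays in the set $\{d\le\min d+4^{-j}\}$. Along it, (1) gives
$$-\frac{\mathrm d}{\mathrm dt}\sqrt{d-\min d}\ \ge\ \sqrt{\tau/2}\;\|\nabla d\|.$$
The flow therefore converges to a minimizer along a curve of squared length at most $2(d(\xi_0)-\min d)/\tau$. Hence $1/8\le4^{-j}/(2\tau)$, that is, $\tau\le4^{1-j}$. ∎
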